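# A Short Proof of the CLT for Infinitely Stratified Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zheng and Glynn's central limit theorem (CLT) for post-stratified Monte Carlo estimators with countably many strata, and of the validity of the associated confidence intervals. Each error term is handled by the same elementary lemma on random series, and the only estimate needed for the stratum counts is the variance of the binomial distribution. The proof also weakens the hypotheses. For an integrable random variable with stratum probabilities $p_i$, means $\mu_i$ and variances $\sigma_i^2$, the intervals are asymptotically valid whenever $0<\sum_i p_i\sigma_i^2<\infty$ and $\sum_i p_i^{1/2}|\mu_i|<\infty$. No fourth moments are required.

## 1. Introduction

Consider the problem of estimating $\alpha=EX$ by simulation, where $X$ is a random variable (rv) with $E|X|<\infty$. Let the *strata* $A_1,A_2,\ldots$ form a partition of the sample space with known probabilities $p_i\triangleq P(A_i)$, and let $J$ be the rv that equals $i$ on $A_i$. Strata of probability zero are ignored throughout. From independent and identically distributed (iid) copies $(X_1,J_1),(X_2,J_2),\ldots$ of $(X,J)$, form

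$$
I_{ij}\triangleq I(J_j=i),\qquad N_n(i)\triangleq\sum_{j=1}^n I_{ij},\qquad \hat p_n(i)\triangleq\frac{N_n(i)}{n}.
$$

When $N_n(i)\ge1$, write $\bar X(i,n)\triangleq\sum_{j=1}^nX_jI_{ij}/N_n(i)$ for the sample mean in stratum $i$. The *post-stratified* estimator of $\alpha$ is

$$
\mathcal P_n\triangleq\sum_{i:\,N_n(i)\ge1}p_i\,\bar X(i,n)=\frac1n\sum_{j=1}^n\frac{p_{J_j}}{\hat p_n(J_j)}\,X_j. \tag{1}
$$

With finitely many strata, the CLT for $\mathcal P_n$ is classical; see [Asmussen and Glynn(2007)], and see [Shin(2026)] for more general sampling schemes. Infinitely many strata arise in the debiased multi-level Monte Carlo (MLMC) algorithms of [McLeish(2011)] and [Rhee and Glynn(2015)], for which [Vihola(2018)] proposed stratification. The infinite case was settled by [Zheng and Glynn(2017)], whose proof is the only one known to us. Their three theorems give a CLT with a random centering, a CLT centered at $\alpha$, and a studentized CLT. We prove all three, with the same numbering, under the same or weaker hypotheses.

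Zheng and Glynn compare $\mathcal P_n$ with an iid average and show that the normalized difference vanishes in mean square. To do so, they must control $1/N_n(i)$ on the rare event that $N_n(i)$ is small, and they use a large deviations bound for this purpose. Our observation is that a CLT only needs the *conditional* variance of the difference to vanish *in probability*. Rare events then play no role, and the strong law of large numbers (SLLN) suffices. Working with the finite sum on the right of (1) also removes their auxiliary sampling construction and their passage to the limit through Fatou's lemma. The same lemma that handles the conditional variance then replaces their separate arguments for the empty strata and for the variance estimator.

Several ingredients are borrowed. The decompositions (4) and (5), the conditional variance formula (6), and the dominating sequence $p_i\sigma_i^2$ all appear in [Zheng and Glynn(2017)]. Conditioning on stratum membership is customary in survey sampling; see [Holt and Smith(1979)]. Lemma 1 is a standard form of dominated convergence, closely related to Theorem 3.2 of [Billingsley(1999)], and we include its proof. Condition (7) is a weighted version of the Borisov–Durst condition $\sum_ip_i^{1/2}<\infty$ from empirical process theory, where (3) is used in the same way; see Chapter 7 of [Dudley(1999)].

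Section 2 proves the two CLTs for $\mathcal P_n$, and Section 3 treats confidence intervals. Section 4 checks the hypotheses for debiased MLMC with a geometric randomization.

## 2. The CLT with Infinitely Many Strata

Put $\mu_i\triangleq E(X|A_i)$, $\sigma_i^2\triangleq\mathrm{Var}(X|A_i)$ and $\sigma^2\triangleq\sum_ip_i\sigma_i^2$. We write $\Rightarrow$ for weak convergence and $x\wedge y$ for $\min(x,y)$. All limits are taken as $n\to\infty$. Recall that $W_n\Rightarrow0$ if and only if $E(1\wedge|W_n|)\to0$.

We use just two facts about the counts. For each $i$, the SLLN gives

$$
\hat p_n(i)\to p_i>0\quad a.s., \tag{2}
$$

and the binomial variance formula gives

$$
n\,E(\hat p_n(i)-p_i)^2\le p_i. \tag{3}
$$

Let $\mathcal F_n\triangleq\sigma(J_1,\ldots,J_n)$ and $\mathcal G_n\triangleq\sigma(N_n(i):i\ge1)\subseteq\mathcal F_n$. Given $\mathcal F_n$, the rv's $X_1,\ldots,X_n$ are independent, and $X_j$ has distribution $P(X\in\cdot\,|A_i)$ on $\{J_j=i\}$. Hence $E|\mathcal P_n|\le\sum_ip_iE(|X|\,|A_i)=E|X|<\infty$, and $E[\mathcal P_n|\mathcal F_n]=\sum_ip_i\mu_iI(N_n(i)\ge1)$. This last rv is $\mathcal G_n$-measurable, so

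$$
E[\mathcal P_n|\mathcal G_n]=\sum_{i=1}^\infty p_i\mu_iI(N_n(i)\ge1)=\alpha-\sum_{i=1}^\infty p_i\mu_iI(N_n(i)=0). \tag{4}
$$

We begin with the CLT centered at this conditional mean.

**THEOREM 1.** *If $E|X|<\infty$ and $\sigma^2<\infty$, then*

$$
n^{1/2}\big(\mathcal P_n-E[\mathcal P_n|\mathcal G_n]\big)\Rightarrow\sigma N(0,1).
$$

The following lemma lets us argue one stratum at a time.

**LEMMA 1.** *Let $(T_n(i):n,i\ge1)$ be rv's such that $T_n(i)\to0$ a.s. for each $i$. Suppose that $E|T_n(i)|\le b_i$ for all $n$ and $i$, where $\sum_ib_i<\infty$. Then $\sum_iT_n(i)\Rightarrow0$.*

*Proof.* The series converges absolutely a.s., because $E\sum_i|T_n(i)|<\infty$. Moreover,

$$
E\Big(1\wedge\Big|\sum_{i=1}^\infty T_n(i)\Big|\Big)\le\sum_{i=1}^\infty E\big(1\wedge|T_n(i)|\big).
$$

The $i$-th term on the right is at most $b_i$, and it tends to zero by bounded convergence. By dominated convergence, so does the sum. $\square$

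*Proof of Theorem 1.* The rv's $V_j\triangleq X_j-\mu_{J_j}$ are iid with mean zero and variance $\sigma^2$. By (1) and (4),

$$
n^{1/2}\big(\mathcal P_n-E[\mathcal P_n|\mathcal G_n]\big)=n^{-1/2}\sum_{j=1}^nV_j+R_n,
\qquad
R_n\triangleq n^{-1/2}\sum_{j=1}^n\Big(\frac{p_{J_j}}{\hat p_n(J_j)}-1\Big)V_j. \tag{5}
$$

In view of the ordinary CLT, it is enough to show that $R_n\Rightarrow0$.

Given $\mathcal F_n$, the coefficients in $R_n$ are constants, and the $V_j$'s are independent with mean zero and variances $\sigma_{J_j}^2$. Since stratum $i$ contributes $n\hat p_n(i)$ terms,

$$
Q_n\triangleq E[R_n^2|\mathcal F_n]=\sum_{i:\,N_n(i)\ge1}\sigma_i^2\,\frac{(\hat p_n(i)-p_i)^2}{\hat p_n(i)}. \tag{6}
$$

Let $T_n(i)$ be the $i$-th summand, with $T_n(i)=0$ if $N_n(i)=0$. By (2), $T_n(i)\to0$ a.s. A nonzero value of $\hat p_n(i)$ is at least $1/n$, so (3) gives $ET_n(i)\le p_i\sigma_i^2$. Lemma 1 therefore yields $Q_n\Rightarrow0$. Finally, conditioning on $\mathcal F_n$ shows that $E(1\wedge R_n^2)\le E(1\wedge Q_n)\to0$, and hence $R_n\Rightarrow0$. $\square$

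To move the centering to $\alpha$, we must show that the empty strata in (4) are negligible. Example 1 of [Zheng and Glynn(2017)] shows that this can fail even when $\mathrm{Var}\,X<\infty$. We use the condition

$$
\sum_{i=1}^\infty p_i^{1/2}|\mu_i|<\infty. \tag{7}
$$

Zheng and Glynn instead assume that

$$
E|\mu_J|^r<\infty\ \text{ and }\ EJ^a<\infty\quad\text{for some } a>1 \text{ and } r>\frac{2a}{a-1}. \tag{8}
$$

**PROPOSITION 1.** *Condition (8) implies (7), and (7) implies that*

$$
n^{1/2}\sum_{i=1}^\infty p_i\mu_iI(N_n(i)=0)\Rightarrow0.
$$

*Proof.* Under (8), we have $r>2$ and $s\triangleq a(1-2/r)>1$. The product $\mu_i^2\,i^s=(|\mu_i|^r)^{2/r}(i^a)^{1-2/r}$ is a weighted geometric mean of $|\mu_i|^r$ and $i^a$, so it is at most their sum. Thus,

$$
2p_i^{1/2}|\mu_i|\le p_i\mu_i^2\,i^s+i^{-s}\le p_i|\mu_i|^r+p_i\,i^a+i^{-s}.
$$

Summing over $i$ gives (7).

Now assume (7), and set $T_n(i)=n^{1/2}p_i\mu_iI(N_n(i)=0)$. By (2), $T_n(i)$ a.s. vanishes for all large $n$. Also, $p_iI(N_n(i)=0)\le|\hat p_n(i)-p_i|$, so (3) and the Cauchy–Schwarz inequality give $E|T_n(i)|\le p_i^{1/2}|\mu_i|$. Lemma 1 completes the proof. $\square$

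Combining (4), Theorem 1 and Proposition 1, we obtain the CLT centered at $\alpha$.

**THEOREM 2.** *Suppose that $E|X|<\infty$ and $\sigma^2<\infty$. If (7) holds, and in particular if (8) holds, then*

$$
n^{1/2}(\mathcal P_n-\alpha)\Rightarrow\sigma N(0,1).
$$

Condition (7) is strictly weaker than (8). For example, if $p_i=2^{-i}$ and $\mu_i=2^{i/2}i^{-2}$, then (7) holds, but $E|\mu_J|^r=\infty$ for every $r>2$.

## 3. Confidence Intervals without Fourth Moments

Define the sample variance in stratum $i$ by

$$
s^2(i,n)\triangleq\frac1{N_n(i)-1}\sum_{j=1}^n\big(X_j-\bar X(i,n)\big)^2I_{ij}
$$

when $N_n(i)\ge2$, and by $s^2(i,n)\triangleq0$ otherwise. We estimate $\sigma^2$ by $s_n^2\triangleq\sum_ip_i\,s^2(i,n)$. [Zheng and Glynn(2017)] prove that this estimator is consistent under an additional summability condition on the fourth moments of the strata. Lemma 1 makes that condition unnecessary.

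**PROPOSITION 2.** *If $\sigma^2<\infty$, then $s_n^2\Rightarrow\sigma^2$.*

*Proof.* Set $T_n(i)=p_i(s^2(i,n)-\sigma_i^2)$. The SLLN, applied to the iid sequences $(I_{ij})_{j\ge1}$, $(X_jI_{ij})_{j\ge1}$ and $(X_j^2I_{ij})_{j\ge1}$, shows that $s^2(i,n)\to\sigma_i^2$ a.s. Hence $T_n(i)\to0$ a.s.

The sample variance is unbiased, so $E[s^2(i,n)|\mathcal F_n]=\sigma_i^2I(N_n(i)\ge2)$. Since $s^2(i,n)\ge0$, it follows that $E|T_n(i)|\le2p_i\sigma_i^2$. Lemma 1 now gives $s_n^2-\sigma^2=\sum_iT_n(i)\Rightarrow0$. $\square$

Theorem 2, Proposition 2 and Slutsky's theorem yield the studentized CLT. The ratio below may be defined arbitrarily on $\{s_n=0\}$, an event whose probability tends to zero.

**THEOREM 3.** *Suppose that $E|X|<\infty$ and $0<\sigma^2<\infty$. If (7) holds, and in particular if (8) holds, then*

$$
n^{1/2}(\mathcal P_n-\alpha)/s_n\Rightarrow N(0,1).
$$

Under these hypotheses, the interval with endpoints $\mathcal P_n\pm z\,s_n/n^{1/2}$ covers $\alpha$ with probability tending to $P(|N(0,1)|\le z)$, for each $z>0$.

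## 4. An Illustration from Debiased MLMC

Let $Y_1,Y_2,\ldots$ be square-integrable approximations to an integrable rv $Y$, with $EY_k\to EY$. Put $Y_0\triangleq0$ and $\Delta_k\triangleq Y_k-Y_{k-1}$. Let $J$ be independent of the $Y_k$'s, with $P(J\ge k)=\rho^{k-1}$ for $k\ge1$, where $0<\rho<1$. The debiased estimator of [Rhee and Glynn(2015)] is $X=Z(J)$, where

$$
Z(i)\triangleq\sum_{k=1}^i\rho^{1-k}\Delta_k,
$$

and we stratify on the value of $J$. Write $\|W\|_2\triangleq(EW^2)^{1/2}$, and suppose that

$$
\sum_{k=1}^\infty\rho^{-k/2}\|\Delta_k\|_2<\infty. \tag{9}
$$

Then $\sum_kE|\Delta_k|<\infty$, so Fubini's theorem gives $E|X|<\infty$ and $EX=\sum_kE\Delta_k=EY$. Since $p_i\le\rho^{i-1}$, the triangle inequality gives

$$
\sum_{i=1}^\infty p_i^{1/2}\|Z(i)\|_2
\le\sum_{k=1}^\infty\rho^{1-k}\|\Delta_k\|_2\sum_{i=k}^\infty\rho^{(i-1)/2}
=\frac1{1-\rho^{1/2}}\sum_{k=1}^\infty\rho^{(1-k)/2}\|\Delta_k\|_2<\infty.
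$$

Both $|\mu_i|$ and $\sigma_i$ are at most $\|Z(i)\|_2$. Hence (7) holds, and $\sigma^2\le(\sum_ip_i^{1/2}\sigma_i)^2<\infty$. Theorem 2 therefore applies under (9), and so does Theorem 3 when $\sigma>0$. For instance, if $\|\Delta_k\|_2=O(2^{-k})$, then (9) holds for every $\rho\in(1/4,1)$.
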